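# Natural Policy Gradient as Gradient Descent on Actions: A Short Convergence Proof for Markovian Jump Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The natural policy gradient (NPG) method converges linearly on the discounted quadratic control problem for Markovian jump linear systems (MJLS). Jansch-Porto, Hu and Dullerud proved this using a Lyapunov stability test, an almost-smoothness formula and gradient domination. We give a short, self-contained proof that needs none of the three. At each state, an NPG step is an ordinary gradient step on a quadratic function of the action. The textbook estimate for such a step yields one inequality between value matrices, containing a free comparison gain. Taking the current gain proves stability, and taking the optimal gain proves the rate. The argument also allows larger stepsizes and gives a smaller contraction factor, which an example attains.

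## 1. Introduction

Policy gradient methods search directly over controllers, and linear quadratic problems are a standard setting for studying their convergence. In an MJLS, the system matrices switch according to a Markov chain, so the state has a continuous part and a discrete part. Jansch-Porto et al. (2020b) proposed these systems as a benchmark for policy learning. Their main theorem (Appendix A.2 of that paper) states that exact NPG converges to the optimal controller at an explicit linear rate from any stabilizing gain.

Their proof treats NPG as nonconvex optimization over gains. After computing the gradient, it checks a coupled Lyapunov inequality for the next iterate and expands the cost in the change of gain. It then compares both the decrease in cost and the optimality gap with the squared norm of the natural gradient.

In this paper we work in the action space, where the relevant function is a convex quadratic. We never expand the cost in the change of gain or estimate the norm of a gradient. The proof has two short lemmas: one identifies the update, and the other analyzes a single step. Beyond elementary linear algebra and probability, no outside result is used.

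**Related work.** The route through almost smoothness and gradient domination is due to Fazel et al. (2018). Jansch-Porto et al. (2020a,c) extended it to undiscounted MJLS. The latter paper is the most compact treatment of jump systems that we know, and we borrow its operator notation and its way of differentiating the value matrix. Certifying the next gain with the current value matrix goes back to Kleinman (1968) and Hewer (1971), and also underlies the MJLS proofs. For systems without jumps, Bu et al. (2019) showed that the value matrices decrease along NPG.

Our argument draws on dynamic programming. For finite MDPs, Bhandari and Russo (2021) bound a policy gradient step by a fraction of a policy iteration step, building on Kakade and Langford (2002). Liu et al. (2024, Theorem 2.11) turn such a bound into a rate for the expected cost, and our final chain of inequalities is a matrix counterpart of theirs.

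The closest precedent for our one-step lemma is Na and Lee (2026), who study an actor-critic iteration without jumps or noise. They read the actor update as a gradient step on actions and obtain the same squared contraction factor in their Lemma 1. They also derive an analogue of (11) below for the critic. Their conclusion is a matrix error bound with a different rate, for a different algorithm. We do not claim these individual ideas as new. Our contribution is to combine them, through a balance identity that absorbs the noise, into a short proof of the full MJLS theorem.

## 2. Background and Preliminaries

### 2.1 Notation

Let $\Omega=\{1,\dots,n_s\}$. We identify a family of matrices $(Y_i)_{i\in\Omega}$ with the block diagonal matrix $Y=\operatorname{diag}(Y_1,\dots,Y_{n_s})$. The space of such matrices with symmetric $d\times d$ blocks is $\mathbb S$. We write $\|\cdot\|$ for the spectral norm, $\sigma_{\min}$ for the least singular value, $\preceq$ for the semidefinite order, and $\langle X,Y\rangle=\operatorname{tr}(X^TY)$. Recall that $\langle X,Y\rangle\ge0$ when $X,Y\succeq0$.

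### 2.2 Markovian Jump Linear Systems

Let $\omega_t$ be a Markov chain on $\Omega$ with transition probabilities $p_{ij}$ and initial law $\rho$. A gain $K=(K_i)$ and an exploration level $\sigma$ determine the closed loop

$$x_{t+1}=A_{\omega_t}x_t+B_{\omega_t}u_t+e_t,\qquad u_t=-K_{\omega_t}x_t+\sigma\xi_t,$$

where $x_t\in\mathbb R^d$ and $u_t\in\mathbb R^k$. The chain, the square-integrable initial state $x_0$, and the noises $e_t\sim\mathcal N(0,\varepsilon^2I)$ and $\xi_t\sim\mathcal N(0,I)$ are mutually independent. For $Q,R\succ0$ and $\gamma\in(0,1)$, the cost and the discounted second moment are

$$C(K,\sigma)=\mathbb E\sum_{t\ge0}\gamma^t\big(x_t^TQ_{\omega_t}x_t+u_t^TR_{\omega_t}u_t\big),\qquad \chi_K(\sigma)=\sum_{t\ge0}\gamma^tX(t),$$

where $X_i(t)=\mathbb E[x_tx_t^T\mathbf 1_{\omega_t=i}]$. As in the original theorem, we assume

$$\mu:=\min_i\rho_i\cdot\sigma_{\min}\big(\mathbb E[x_0x_0^T]\big)>0 .$$

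Thus $\chi_K(\sigma)\succeq X(0)\succeq\mu I$.

The feasible set $\mathcal K$ consists of the gains for which the scaled system

$$y_{t+1}=\sqrt\gamma\,(A_{\omega_t}-B_{\omega_t}K_{\omega_t})y_t$$

satisfies $\mathbb E\|y_t\|^2\to0$ from every initial state and mode. We write $K^*$ for the optimal gain, which is given by the coupled Riccati equations and minimizes $C(\cdot,0)$ on $\mathcal K$ (Costa et al., 2006). Section 4.1 recovers this classical fact from our proof.

The exact NPG iteration is

$$K^{n+1}=K^n-\tilde\eta\,\nabla_KC(K^n,\sigma_n)\,\chi_{K^n}(\sigma_n)^{-1}. \tag{1}$$

Here $\tilde\eta$ is the constant scaled stepsize, written $\eta_n\sigma_n^2$ by Jansch-Porto et al. (2020b). We allow any sequence $\sigma_n$.

### 2.3 A Brief Review of Gradient Descent on a Quadratic

Let $f:\mathbb R^k\to\mathbb R$ be a quadratic function with Hessian $2H$, where $0\prec rI\preceq H\preceq bI$. Take

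$$0<\tilde\eta\le\frac1{r+b},\qquad \theta:=1-(1-2\tilde\eta r)^2. \tag{2}$$

Since $2\tilde\eta r\le1$, we have $2\tilde\eta r\le\theta\le1$. The classical estimate for one gradient step can be written as

$$f\big(u-\tilde\eta\nabla f(u)\big)\le(1-\theta)f(u)+\theta f(v)\qquad\text{for all }u,v\in\mathbb R^k. \tag{3}$$

To see this, use orthonormal eigencoordinates $z_j$ of $H$ centered at the minimizer, so that $f-\min f=\sum_j\lambda_jz_j^2$. The step multiplies $z_j$ by $1-2\tilde\eta\lambda_j$, which has absolute value at most $1-2\tilde\eta r$ by (2). Hence $f-\min f$ is multiplied by at most $1-\theta$, and (3) follows from $\min f\le f(v)$.

## 3. Natural Policy Gradient for MJLS

### 3.1 Policy Evaluation and the Natural Gradient

For $Y\in\mathbb S$ and any gain $K$, put $\mathcal E_i(Y)=\sum_jp_{ij}Y_j$ and

$$\mathcal L_K(Y)=\gamma(A-BK)^T\mathcal E(Y)(A-BK),\qquad \mathcal T_K(Y)=Q+K^TRK+\mathcal L_K(Y).$$

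Both maps preserve the order $\preceq$. By the Markov property, the scaled system satisfies

$$\mathbb E\big[y_t^TY_{\omega_t}y_t\mid y_0=x,\ \omega_0=i\big]=x^T\mathcal L_K^t(Y)_i\,x. \tag{4}$$

So $K\in\mathcal K$ as soon as $\mathcal L_K^t(Y)\to0$ for one $Y\succ0$, and then this limit holds for every $Y$. Hence $\mathcal K$ is the open set on which $\mathcal L_K$ has spectral radius less than one. For $K\in\mathcal K$, the map $\mathcal T_K$ has the unique fixed point

$$P^K=(I-\mathcal L_K)^{-1}(Q+K^TRK)=\lim_{t\to\infty}\mathcal T_K^t(0)\succeq0 .$$

This value matrix is a rational, and therefore differentiable, function of $K\in\mathcal K$.

The first lemma shows that the noise acts like a change of initial covariance. The cost and its gradient then follow from one identity.

**Lemma 1.** *For each $\sigma$ there are a matrix $S_\sigma\succeq\mu I$ and a number $c_\sigma$, with $c_0=0$, such that for all $K\in\mathcal K$ and $Y\in\mathbb S$,*

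$$\langle Y-\mathcal L_K(Y),\chi_K(\sigma)\rangle=\langle Y,S_\sigma\rangle, \tag{5}$$

$$C(K,\sigma)=\langle P^K,S_\sigma\rangle+c_\sigma, \tag{6}$$

$$\nabla_KC(K,\sigma)\,\chi_K(\sigma)^{-1}=2L,\qquad\text{where }L:=RK-\gamma B^T\mathcal E(P^K)(A-BK). \tag{7}$$

*Proof.* Let $w_t=\sigma B_{\omega_t}\xi_t+e_t$ and $W_j(t)=\mathbb E[w_tw_t^T\mathbf 1_{\omega_{t+1}=j}]$. The matrices $W(t)\succeq0$ are bounded in $t$ and do not depend on $K$. Since $w_t$ has mean zero given $(x_t,\omega_t,\omega_{t+1})$,

$$\gamma\langle Y,X(t+1)\rangle=\langle\mathcal L_K(Y),X(t)\rangle+\gamma\langle Y,W(t)\rangle .$$

Thus $\gamma^tX(t)$ obeys a stable linear recursion with summable input, so it is summable. Multiplying the display by $\gamma^t$ and summing gives (5), with $S_\sigma=X(0)+\sum_{t\ge0}\gamma^{t+1}W(t)$.

By definition, $C(K,\sigma)=\langle Q+K^TRK,\chi_K(\sigma)\rangle+c_\sigma$, where $c_\sigma=\sigma^2\sum_t\gamma^t\,\mathbb E\operatorname{tr}R_{\omega_t}$. Taking $Y=P^K$ in (5) gives (6).

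Differentiating $P^K=\mathcal T_K(P^K)$ gives $dP-\mathcal L_K(dP)=dK^TL+L^TdK$. Taking $Y=dP$ in (5) gives $dC=\langle dP,S_\sigma\rangle=\langle dK,2L\chi_K(\sigma)\rangle$, which is (7). ∎

### 3.2 Linear Convergence of the Exact Iteration

For an initial gain $K^0\in\mathcal K$, set

$$r=\sigma_{\min}(R),\qquad b=\|R\|+\gamma\frac{\|B\|^2\,C(K^0,0)}{\mu}.$$

**Theorem 2.** *Let $K^0\in\mathcal K$, and let $\tilde\eta$ and $\theta$ satisfy (2). Then all iterates of (1) lie in $\mathcal K$, and for every $J\in\mathcal K$ and $N\ge0$,*

$$C(K^N,0)-C(J,0)\le\Big(1-\frac{\theta\mu}{\|\chi_J(0)\|}\Big)^N\big(C(K^0,0)-C(J,0)\big). \tag{8}$$

*In particular, whenever $0<\tilde\eta\le 1/(2b)$,*

$$C(K^N,0)-C(K^*,0)\le\Big(1-2\tilde\eta\mu\frac{\sigma_{\min}(R)}{\|\chi_{K^*}(0)\|}\Big)^N\big(C(K^0,0)-C(K^*,0)\big). \tag{9}$$

Statement (9) is the theorem of Jansch-Porto et al. (2020b), with the same hypotheses and constants. It follows from (8) with $J=K^*$, because $1/(2b)\le1/(r+b)$, $\theta\ge2\tilde\eta r$ and $C(K^0,0)\ge C(K^*,0)$.

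We prove (8) in two steps.

1. Apply (3) at each state to bound the next value matrix.
2. Pair that bound with $\chi_J(0)$ and iterate.

**Lemma 3.** *Assume (2). Let $K\in\mathcal K$ and $P=P^K$, and suppose that $H:=R+\gamma B^T\mathcal E(P)B\preceq bI$. Then the NPG update $K'=K-2\tilde\eta L$ lies in $\mathcal K$, and*

$$P-P^{K'}\succeq\theta\big(P-\mathcal T_J(P)\big)\qquad\text{for every gain }J. \tag{10}$$

*In particular, $J=K$ gives $P-P^{K'}\succeq0$.*

*Proof.* Fix a state $x$ and a mode $i$, and consider the function of the action

$$f(u)=x^TQ_ix+u^TR_iu+\gamma(A_ix+B_iu)^T\mathcal E_i(P)(A_ix+B_iu).$$

Its Hessian is $2H_i$, with $rI\preceq H_i\preceq bI$, and $f(-J_ix)=x^T\mathcal T_J(P)_i\,x$ for every gain $J$. At $u=-K_ix$ its gradient is $-2L_ix$, so a gradient step of size $\tilde\eta$ leads to $-K_i'x$. Apply (3) with $v=-J_ix$. Since $x$ and $i$ are arbitrary and $\mathcal T_K(P)=P$, we obtain

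$$\mathcal T_{K'}(P)\preceq(1-\theta)P+\theta\,\mathcal T_J(P). \tag{11}$$

The choice $J=K$ gives $\mathcal T_{K'}(P)\preceq P$. As $\mathcal T_{K'}$ preserves order and $P\succeq0$, for all $t\ge1$ we have

$$\sum_{s<t}\mathcal L_{K'}^s\big(Q+K'^TRK'\big)=\mathcal T_{K'}^t(0)\preceq\mathcal T_{K'}^t(P)\preceq\mathcal T_{K'}(P). \tag{12}$$

The series has positive semidefinite terms and bounded partial sums, so its terms tend to zero. Since $Q+K'^TRK'\succ0$, (4) shows that $K'\in\mathcal K$. Letting $t\to\infty$ gives $P^{K'}\preceq\mathcal T_{K'}(P)$, and (10) follows from (11). ∎

*Proof of Theorem 2.* Write $C(K)$, $\chi_J$ and $S$ for the values at $\sigma=0$. Suppose that $K=K^n$ lies in $\mathcal K$ and $C(K)\le C(K^0)$, as is true for $n=0$. With $P=P^K$, (6) gives

$$\mu\|P\|\le\mu\operatorname{tr}P\le\langle P,S\rangle\le C(K^0).$$

Each $\mathcal E_i(P)$ is an average of blocks of $P$, so $H\preceq bI$ and Lemma 3 applies. Hence $K'=K^{n+1}$ lies in $\mathcal K$ and $\Delta:=P-P^{K'}\succeq0$. Also $C(K)-C(K')=\langle\Delta,S\rangle\ge0$, so the supposition holds for every $n$.

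For $Y=P-P^J$ we have $Y-\mathcal L_J(Y)=P-\mathcal T_J(P)$. Using in turn (5) and (6), then (10), and then $\chi_J\preceq(\|\chi_J\|/\mu)S$, we get

$$\theta\big(C(K)-C(J)\big)=\theta\langle P-\mathcal T_J(P),\chi_J\rangle\le\langle\Delta,\chi_J\rangle\le\frac{\|\chi_J\|}{\mu}\big(C(K)-C(K')\big).$$

Equivalently,

$$C(K')-C(J)\le\Big(1-\frac{\theta\mu}{\|\chi_J\|}\Big)\big(C(K)-C(J)\big).$$

The factor is nonnegative, since $\theta\le1$ and $\chi_J\succeq\mu I$. Iterating proves (8). ∎

## 4. Further Discussion

### 4.1 The Optimal Gain

The proof of (8) did not use an optimal controller, and it can be used to construct one. The matrices $P^{K^n}$ decrease to a limit $\bar P\succeq Q$. The gains are bounded, because $(K^n)^TRK^n\preceq P^{K^n}\preceq P^{K^0}$. Let $\bar K$ be any limit point of the gains. Passing to the limit in $P^{K^n}=\mathcal T_{K^n}(P^{K^n})$ and in (10) gives

$$\bar P=\mathcal T_{\bar K}(\bar P)\preceq\mathcal T_J(\bar P)\qquad\text{for every gain }J. \tag{13}$$

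The inequality says that $-\bar K_ix$ minimizes the quadratic $f$ formed with $\bar P$, that is,

$$\bar K=\gamma\big(R+\gamma B^T\mathcal E(\bar P)B\big)^{-1}B^T\mathcal E(\bar P)A .$$

With this gain, the equality in (13) is the system of coupled Riccati equations.

Now take any pair satisfying (13) with $\bar P\succeq0$. The argument at (12) gives $\bar K\in\mathcal K$, so $\bar P=P^{\bar K}$. For $J\in\mathcal K$, iterating (13) gives $\bar P\preceq\mathcal T_J^t(\bar P)\to P^J$. Thus $\bar K$ is optimal by (6). The value matrices of two such pairs dominate each other, so the pair is unique. It follows that $K^*$ exists and that $K^n\to K^*$.

### 4.2 An Example with Equality

Take one mode, $d=k=1$, $A=B=0$, $Q=R=1$, $\varepsilon=0$ and $\mathbb E x_0^2=1$. Then $C(K,0)=1+K^2$, $K^*=0$ and $\mu=r=b=\chi_{K^*}(0)=1$. The iteration is $K^{n+1}=(1-2\tilde\eta)K^n$. So (8) with $J=K^*$ is an equality for every admissible stepsize and every $N$, and $\theta$ cannot be replaced by a larger function of $\tilde\eta r$.

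### 4.3 Comparison with the Earlier Proof

The proof of Jansch-Porto et al. (2020b) uses a gradient lemma and five further lemmas. For three of these, it refers to the corresponding proofs in Jansch-Porto et al. (2020a). The table shows what becomes of each part.

| Earlier proof | This proof |
|---|---|
| Gradient formula, with an auxiliary linear system for the noise terms | Two substitutions in (5) |
| Stability, by a coupled Lyapunov criterion and a sign analysis of cross terms | The case $J=K$ of (11), followed by (12) |
| Bound on $P^K$ in terms of the cost | Kept, in one line |
| Almost smoothness, involving the second moment of the new iterate | Not needed |
| Gradient domination | Not needed |
| One-step progress, from the preceding two lemmas | (10) paired with $\chi_J(0)$ |

The two proofs share the performance difference identity of Kakade and Langford (2002). Here it is the case $Y=P-P^J$ of (5). It is used only for the fixed gain $J$ and is never expanded in the gains.

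## 5. Conclusion

The linear convergence of NPG for MJLS follows from the convergence of gradient descent on a quadratic in $\mathbb R^k$. This also explains the constants. The original stepsize bound $1/(2b)$ is the reciprocal of a bound on that quadratic's Hessian. The guaranteed relative decrease of the optimality gap is the fraction $\theta$ gained by one gradient step, multiplied by the ratio $\mu/\|\chi_{K^*}(0)\|$ that compares the initial and optimal second moments.

## References

J. Bhandari and D. Russo. On the linear convergence of policy gradient methods for finite MDPs. *AISTATS*, 2021. arXiv:2007.11120.

J. Bu, A. Mesbahi, M. Fazel, and M. Mesbahi. LQR through the lens of first order methods: Discrete-time case. arXiv:1907.08921, 2019.

O. Costa, M. Fragoso, and R. Marques. *Discrete-Time Markov Jump Linear Systems*. Springer, 2006.

M. Fazel, R. Ge, S. Kakade, and M. Mesbahi. Global convergence of policy gradient methods for the linear quadratic regulator. *ICML*, 2018. arXiv:1801.05039.

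G. Hewer. An iterative technique for the computation of the steady state gains for the discrete optimal regulator. *IEEE Transactions on Automatic Control*, 16(4):382–384, 1971.

J. P. Jansch-Porto, B. Hu, and G. E. Dullerud. Convergence guarantees of policy optimization methods for Markovian jump linear systems. *American Control Conference*, 2020a. arXiv:2002.04090.

J. P. Jansch-Porto, B. Hu, and G. E. Dullerud. Policy learning of MDPs with mixed continuous/discrete variables: A case study on model-free control of Markovian jump systems. *L4DC*, 2020b. arXiv:2006.03116.

J. P. Jansch-Porto, B. Hu, and G. E. Dullerud. Policy optimization for Markovian jump linear quadratic control: Gradient-based methods and global convergence. arXiv:2011.11852, 2020c.

S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

D. Kleinman. On an iterative technique for Riccati equation computations. *IEEE Transactions on Automatic Control*, 13(1):114–115, 1968.

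J. Liu, W. Li, and K. Wei. Elementary analysis of policy gradient methods. arXiv:2404.03372, 2024.

H. Na and D. Lee. Geometric convergence of a single-loop actor-critic iteration for discrete-time LQR. arXiv:2612.43293, 2026.
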